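# A Short Proof of the Facet Theorem for 1-Box Inequalities of Quadratic Assignment Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jünger and Kaibel proved that, under certain size conditions, the 1-box inequalities define facets of both the non-symmetric and the symmetric quadratic assignment polytope of order $n$. We give a short, self-contained proof. It rests on one identity: the alternating sum of a quadratic function of a permutation over three disjoint transpositions is zero. Neither the dimensions nor the affine hulls of the polytopes are needed. With one additional case, the proof shows that the inequality given by a $p\times q$ box and an integer $\beta$ defines a facet whenever $\beta\ge2$, $p,q\ge\beta+1$, and $p+q\le n+\beta-2$. Every other 1-box face is empty, the whole polytope, or contained in a face defined by a nonnegativity constraint.

*Mathematics Subject Classification:* 90C57, 90C27

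## 1. Introduction

The *quadratic assignment problem*, which goes back to Koopmans and Beckmann [8] and, in its general form, to Lawler [9], asks for a permutation matrix that minimizes a given polynomial of degree two. Linearizing the objective function leads to the polytope $\mathcal{QAP}_n$ and, for symmetric instances, to the polytope $\mathcal{SQAP}_n$. Their dimensions, affine hulls, and trivial facets were studied by Padberg and Rijal [10] and by Jünger and Kaibel [5, 6].

The first large class of facets of these polytopes came from the *box inequalities* of Jünger and Kaibel [4]. The main theorem proved there [4, Theorem 4] gives sufficient conditions for a *1-box inequality* to define a facet. Its proof passes to an isomorphic polytope and starts from a basis of the equations of that polytope, taken from [6]. It then generates all unit vectors, region by region, with the help of eleven lemmas and the König/Hall theorem. A classification of all 1-box and 2-box faces for $n\ge7$ is stated as [4, Theorem 3]. For its proof, which they describe as extremely technical, the authors refer to Kaibel's thesis [7].

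Aurora and Mehta [1] later found other facets of $\mathcal{QAP}_n$ by a different method. They use a twelve-term linear relation among vertices to express all vertices through those of the face and a single further one. In doing so, they connect vertices off the face by transpositions and treat the remaining ones by induction. Aurora and Tiwary [2] obtained a further class in this way, using also an eight-term relation. Neither paper reproves the facet theorem for box inequalities.

In this paper we prove [4, Theorem 4] in two short steps, for both polytopes at once. The general plan and the two relations come from [1, 2]. Our contribution is to show that for a box this plan needs no case analysis under the hypotheses of [4, Theorem 4]. We sort the permutations by the number of their entries in the box and work on the level just below the face. There, the transpositions required by the eight-term relation can be read off a $2\times2$ table. One more case gives the classification of all 1-box faces, that is, part (i) of [4, Theorem 3]. We do not treat part (ii) of that theorem, which concerns 2-box faces.

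Section 2 defines the polytopes and proves the identity. Section 3 introduces the 1-box inequalities and their levels. Section 4 contains the theorems and their proofs, and Section 5 concludes.

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, and $S_n$ is the group of permutations of $[n]$, with $(\pi\sigma)(i)=\pi(\sigma(i))$. We regard a permutation as a map from *rows* to *columns*. Thus $\pi\,(i\;k)$ arises from $\pi$ by exchanging the images of the rows $i$ and $k$.

## 2. Quadratic Assignment Polytopes

**The Polytopes $\mathcal{QAP}_n$ and $\mathcal{SQAP}_n$.** The *nodes* are the pairs $(i,j)\in[n]\times[n]$. For $i\ne k$ and $j\ne l$ there are an *edge* $[i,j,k,l]=\{(i,j),(k,l)\}$ and a *hyperedge* $\langle i,j,k,l\rangle=\{i,k\}\times\{j,l\}$. For $\pi\in S_n$ let $x^\pi_{(i,j)}$ be $1$ if $\pi(i)=j$ and $0$ otherwise, and put

$$
y^\pi_{[i,j,k,l]}=x^\pi_{(i,j)}x^\pi_{(k,l)},\qquad
z^\pi_{\langle i,j,k,l\rangle}=x^\pi_{(i,j)}x^\pi_{(k,l)}+x^\pi_{(i,l)}x^\pi_{(k,j)} .
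$$

Then

$$
\mathcal{QAP}_n=\operatorname{conv}\{(x^\pi,y^\pi)\mid\pi\in S_n\},\qquad
\mathcal{SQAP}_n=\operatorname{conv}\{(x^\pi,z^\pi)\mid\pi\in S_n\}.
$$

A face is *non-proper* if it is empty or the whole polytope. The *trivial faces* are those defined by $y_e\ge0$ for $\mathcal{QAP}_n$, and by $x_v\ge0$ or $z_e\ge0$ for $\mathcal{SQAP}_n$. These are the trivial facets of [4, 5, 6], but our proofs do not use that they are facets.

**Quadratic Functions.** Call $f:S_n\to\mathbb R$ *quadratic* if it is a sum of functions each of which depends only on the images of at most two rows. Every coordinate of $x^\pi$, $y^\pi$, and $z^\pi$ is quadratic. Hence every affine function on either polytope, evaluated at the vertices, is a quadratic function of $\pi$.

We use the usual indirect criterion for facets in the following form.

> **Facet criterion.** Let $g(\pi)$ be the slack at the vertex of $\pi$ of a valid inequality for $\mathcal{QAP}_n$ or $\mathcal{SQAP}_n$, and assume that $g$ takes both zero and nonzero values. If every quadratic function that vanishes on the zeros of $g$ is a scalar multiple of $g$, then the inequality defines a facet.

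Indeed, the affine functions on the polytope that vanish on the face form a vector space whose dimension is the codimension of the face. Under the hypothesis, this space is spanned by the slack.

**An Identity.** The next lemma contains the twelve-term relation of [1, Lemma 7] and the eight-term relation used in the proof of [2, Lemma 7]. Its proof is the classical cancellation argument for signed sums of permutations (see, e.g., [3, Theorem 3.7.11]).

**Lemma 1.** *Let $K_1,\dots,K_r$ be pairwise disjoint sets of rows with $|K_1|+\dots+|K_r|\ge r+3$. Let $H$ be the group of all permutations that map each $K_s$ to itself and fix all other rows. Then, for every quadratic function $f$ and every $\pi\in S_n$,*

$$
\sum_{\sigma\in H}\operatorname{sgn}(\sigma)\,f(\pi\sigma)=0 .
$$

*Proof.* By linearity we may assume that $f$ depends only on the images of two rows $i$ and $k$. The $r$ sets contain at least $r+1$ rows other than $i$ and $k$, so two of these lie in the same set. Their transposition $\tau$ belongs to $H$ and fixes $i$ and $k$. Hence the terms of $\sigma$ and $\sigma\tau$ cancel. ∎

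In particular, for three pairwise disjoint transpositions $\tau_1,\tau_2,\tau_3$ and $\tau_I=\prod_{s\in I}\tau_s$ we have

$$
\sum_{I\subseteq\{1,2,3\}}(-1)^{|I|}f(\pi\tau_I)=0 . \tag{1}
$$

## 3. The 1-Box Inequalities

Let $P,Q\subseteq[n]$, $p=|P|$, $q=|Q|$, $\mathcal T=P\times Q$, and $\beta\in\mathbb Z$. Denote by $x(\mathcal T)$, $y(\mathcal T)$, and $z(\mathcal T)$ the sums of the coordinates of all nodes, edges, and hyperedges contained in $\mathcal T$. The *1-box inequality* of $(P,Q,\beta)$ for $\mathcal{QAP}_n$ is

$$
(\beta-1)\,x(\mathcal T)-y(\mathcal T)\le\frac{\beta(\beta-1)}2 . \tag{2}
$$

For $\mathcal{SQAP}_n$ one replaces $y(\mathcal T)$ by $z(\mathcal T)$.

The *level* of a permutation $\pi$ is $t(\pi)=|\pi(P)\cap Q|$. At a permutation on level $t$ we have $x(\mathcal T)=t$ and $y(\mathcal T)=z(\mathcal T)=\binom t2$. So, for both polytopes, the slack of the inequality is the quadratic function

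$$
g(\pi)=\tfrac12\,\bigl(t(\pi)-\beta\bigr)\bigl(t(\pi)-\beta+1\bigr). \tag{3}
$$

As observed in [4], the inequality is therefore valid, and it is tight exactly on the levels $\beta-1$ and $\beta$.

A permutation $\pi$ on level $t$ divides the rows $i$ into four *types*:

| | $\pi(i)\in Q$ | $\pi(i)\notin Q$ |
|---|---|---|
| $i\in P$ | type $a$: $\;t$ rows | type $b$: $\;p-t$ rows |
| $i\notin P$ | type $c$: $\;q-t$ rows | type $d$: $\;n-p-q+t$ rows |

Level $t$ is nonempty if and only if these four numbers are nonnegative.

Exchanging the images of a row of type $b$ and a row of type $c$ increases the level by one, and we call such a transposition *raising* at $\pi$. For the types $a$ and $d$ the level decreases by one, and the transposition is *lowering*. In all other cases the two rows lie on the same side of $P$, or their images lie on the same side of $Q$. Then the level does not change, and the transposition is *neutral*. The level changes caused by disjoint transpositions add up.

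**Lemma 2.** *Any two permutations $\pi,\pi'$ on the same level are connected by a sequence of neutral transpositions.*

*Proof.* Let $R$ be the preimage of $Q$ under $\pi'$. The sets $\pi^{-1}(Q)$ and $R$ have equally many rows in $P$ and equally many rows outside $P$. So exchanges within $P$ and within $[n]\setminus P$ turn $\pi$ into a permutation that maps $R$ onto $Q$. Exchanges within $R$ and within $[n]\setminus R$ then turn this permutation into $\pi'$. All these exchanges are neutral. ∎

## 4. Box-Facets

The following theorem covers all 1-box faces. For $n\ge7$ it is [4, Theorem 3(i)], with the conditions on the parameters made explicit.

**Theorem 1.** *Let $\mathcal F$ be the face of $\mathcal{QAP}_n$ or $\mathcal{SQAP}_n$ defined by the 1-box inequality of $(P,Q,\beta)$.*

*(i) $\mathcal F$ is a facet if*

$$
\beta\ge2,\qquad p,q\ge\beta+1,\qquad p+q\le n+\beta-2 . \tag{4}
$$

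*(ii) If (4) fails, then $\mathcal F$ is non-proper or contained in a trivial face.*

We first prove the main theorem of [4], for which identity (1) suffices.

**Theorem 2** (Jünger and Kaibel [4, Theorem 4])**.** *Let $n\ge7$, $\beta\ge2$, $\beta+2\le p,q\le n-3$, and $p+q\le n+\beta-5$. Then the 1-box inequality of $(P,Q,\beta)$ defines a facet of both $\mathcal{QAP}_n$ and $\mathcal{SQAP}_n$.*

*Proof.* The hypotheses imply (4). Apart from (4), we will use only the bound $p,q\ge\beta+2$, and only once, in Step 1.

By (4) and the table, the levels $\beta-2$, $\beta-1$, and $\beta$ are nonempty, so $g$ takes both zero and nonzero values. Let $f$ be a quadratic function that vanishes on the levels $\beta-1$ and $\beta$. By the facet criterion, it suffices to show that $f$ is a multiple of $g$.

*Step 1: $f$ is constant on level $\beta-2$.* Let $\pi$ lie on this level, and let $\tau_1$ be neutral at $\pi$. By Lemma 2 it suffices to show $f(\pi)=f(\pi\tau_1)$.

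Since $p,q\ge\beta+2$, there are at least four rows of type $b$ and four of type $c$. Thus two rows of each of these types are not moved by $\tau_1$. Pair them to form disjoint raising transpositions $\tau_2$ and $\tau_3$. If $I$ contains $2$ or $3$, then $\pi\tau_I$ lies on level $\beta-1$ or $\beta$, where $f$ vanishes. So (1) reduces to $f(\pi)-f(\pi\tau_1)=0$.

*Step 2: $f$ is a multiple of $g$.* Let $\lambda$ be the value of $f$ on level $\beta-2$. As $g=1$ on that level, the quadratic function $h=f-\lambda g$ vanishes on the three levels $\beta-2$, $\beta-1$, and $\beta$.

Let $\pi$ lie on a level $t\ge\beta+1$. By (4) it has at least three rows of type $a$ and three of type $d$, and hence three disjoint lowering transpositions. Identity (1) expresses $h(\pi)$ as a signed sum of values of $h$ on the levels $t-1$, $t-2$, and $t-3$. By induction on $t$ we get $h(\pi)=0$.

Likewise, a permutation on a level $t\le\beta-3$ has at least three rows of type $b$ and three of type $c$, and hence three disjoint raising transpositions. Identity (1) and downward induction on $t$ show that $h$ vanishes on these levels too. Thus $f=\lambda g$. ∎

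*Proof of Theorem 1.* (i) Only Step 1 of the preceding proof has to be reconsidered. Under (4), a permutation $\pi$ on level $\beta-2$ has at least three rows of type $b$ and three of type $c$. The transpositions $\tau_2,\tau_3$ can therefore be chosen as before, unless the two rows of $\tau_1=(i\;k)$ are both of type $b$ or both of type $c$.

In that case, choose a row $m$ of the other one of these two types. Among the remaining rows, choose a row $i'$ of type $b$ and a row $m'$ of type $c$. We apply Lemma 1 to $K_1=\{i,k,m\}$ and $K_2=\{i',m'\}$. None of these five rows contributes to $t(\pi)$.

Let $\sigma\in H$. If $i$ and $k$ have type $b$, then they are the rows of $K_1$ that lie in $P$, and $\pi(m)$ is the only column of $\pi(K_1)$ in $Q$. If they have type $c$, then $m$ is the only row of $K_1$ in $P$, and $\pi(m)$ is the only column of $\pi(K_1)$ outside $Q$. In both cases, $K_1$ contributes $0$ to $t(\pi\sigma)$ if $\sigma(m)=m$, and $1$ otherwise. The set $K_2$ contributes $0$ if $\sigma(m')=m'$, and $1$ otherwise.

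Hence $\pi\sigma$ lies on level $\beta-1$ or $\beta$ unless $\sigma$ is the identity or $\tau_1$. So Lemma 1 again gives $f(\pi)-f(\pi\tau_1)=0$.

(ii) We use the complementation argument of [4, Section 4]. Write $\bar P=[n]\setminus P$ and $\bar Q=[n]\setminus Q$. By (3) and the table, the four triples

$$
(P,Q,\beta),\quad(P,\bar Q,\,p-\beta+1),\quad(\bar P,Q,\,q-\beta+1),\quad(\bar P,\bar Q,\,n-p-q+\beta)
$$

have the same slack function, and thus define the same face. Condition (4) says that all four last entries are at least $2$. If it fails, we may therefore assume $\beta\le1$.

- If $\beta<0$, then $\mathcal F$ is empty.
- If $\beta=0$, the vertices of $\mathcal F$ are those on level $0$. For $\mathcal T=\emptyset$ these are all vertices. Otherwise, take $v\in\mathcal T$. Then $x_v$ vanishes on $\mathcal F$, and for $\mathcal{QAP}_n$ so does $y_e$ for every edge $e$ containing $v$.
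- If $\beta=1$, the vertices of $\mathcal F$ are those on the levels $0$ and $1$. For $\min\{p,q\}\le1$ these are all vertices. Otherwise $\mathcal T$ contains an edge and a hyperedge, and the corresponding coordinate of $y$ or $z$ vanishes on $\mathcal F$. ∎

## 5. Conclusion

The facet property of a 1-box inequality comes down to counting rows of four types. The same eight-term identity first makes a quadratic function that vanishes on the face constant on a neighboring level, and then determines it on all other levels. Since the argument concerns all quadratic functions on $S_n$, the symmetric polytope needs no separate treatment.

Lemma 1 also applies to 2-box and 4-box inequalities. There, however, the level no longer determines the number of rows of each type, and the proof of Lemma 2 does not carry over. We make no claim about those inequalities.
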